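\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]

\title{The critical growth exponent for the multiobjective proximal gradient method on convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

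\begin{document}
\maketitle

\begin{abstract}
For convex multiobjective problems, Tanabe et al.\ (Optim Lett 17(2):333--350, 2023) proved that the proximal gradient method drives a merit function to zero with rate~$O(1/k)$. They assume that the weakly Pareto optimal values below the initial value are all attained in one bounded set. Here, we study how far this assumption can be relaxed. Consider~$m$ convex composite objectives with a finite initial merit value, and suppose that every attainable decrease of size at most~$t$ is attained within distance~$O((1+t)^p)$ of the initial point. For~$m \ge 3$, we show that the merit values tend to zero if~$p \le (m-1)/(m-2)$, with a polynomial rate if the inequality is strict. For every larger~$p$, we construct a smooth convex problem in~$\R^m$ on which they never fall below one. For~$m \le 2$, convergence needs no growth condition. We also show that, for~$m \ge 3$ and arbitrary finite growth, no deterministic method that uses a local oracle and never increases an objective can guarantee convergence, even in~$\R^4$. In contrast, a classical nonmonotone variant keeps the rate~$O(1/k)$ on all these problems of finite growth.
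\end{abstract}

\section{Introduction} \label{sec: intro}
This paper deals with the convex multiobjective optimization problem
\begin{equation} \label{eq: MOP}
    \min_{x \in \R^n} \quad F(x) \coloneqq (F_1(x), \dots, F_m(x))^\top, \qquad F_i \coloneqq f_i + g_i .
\end{equation}
Throughout, each~$f_i \colon \R^n \to \R$ is convex and has an~$L$-Lipschitz continuous gradient, and each~$g_i \colon \R^n \to \R \cup \{\infty\}$ is closed, proper, and convex.

Descent methods for~\eqref{eq: MOP} generate iterates with~$F(x^{k+1}) \le F(x^k)$. Examples are the steepest descent~\cite{Fliege2000}, projected gradient~\cite{Grana2004}, proximal point~\cite{Bonnel2005}, and proximal gradient methods~\cite{Tanabe2019}. Tanabe, Fukuda, and Yamashita~\cite{Tanabe2023} measured the progress of the last one by the merit function
\begin{equation} \label{eq: u_0}
    u_0(x) \coloneqq \sup_{y \in \R^n} \min_{1 \le i \le m} \{F_i(x) - F_i(y)\},
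\end{equation}
and obtained~$u_0(x^k) = O(R/k)$. Here, $R$ is the squared distance from~$x^0$ that suffices to attain \emph{all} weakly Pareto optimal values below~$F(x^0)$, and it is assumed to be finite.

For~$m = 1$, such an assumption affects only the speed. The objective values of the proximal gradient method tend to the infimum even when there is no minimizer~\cite{BelloCruz2016}, as do those of the proximal point method~\cite{Guler1991}. For~$m \ge 2$, the analyses known to us all use some form of boundedness. The assumption~$R < \infty$ has been carried over to accelerated methods~\cite{Tanabe2023acc} and to weakly smooth objectives~\cite{Miyazaki2026}. Other works assume bounded level sets~\cite{Yin2025}, convergent iterates~\cite{Fliege2019}, objectives that are all bounded below~\cite{Hu2026}, or that every nonincreasing sequence of objective values is bounded below by an attained value~\cite{BelloCruz2024,Bonnel2005}. The lower bounds of~\cite{Sampaio2025} concern the speed at which stationarity is reached. To our knowledge, it has not been determined whether~$u_0(x^k) \to 0$ needs any such assumption.

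In this paper, we show that the answer depends on~$m$ through a critical exponent. We assume~$u_0(x^0) < \infty$ and replace~$\sqrt{R}$ by a function~$\rho(t)$, the distance from~$x^0$ within which every attainable decrease of size at most~$t$ is attained. Our results are the following.
\begin{enumerate}
    \item For~$m \le 2$, the proximal gradient method always gives~$u_0(x^k) \to 0$ (Theorem~\ref{thm: two}).
    \item For~$m \ge 3$, the same holds if~$\rho(t) \le C(1+t)^p$ with~$p \le (m-1)/(m-2)$. Below this exponent, there is a polynomial rate that does not involve~$R$ (Theorem~\ref{thm: upper}).
    \item For~$m \ge 3$ and every~$p > (m-1)/(m-2)$, there is a smooth convex problem with this growth on which~$u_0(x^k) \ge 1$ for all~$k$ (Theorem~\ref{thm: example}). Consequently, a bound of the kind in~(ii) is impossible even for problems with compact domains (Corollary~\ref{cor: compact}).
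    \item For~$m \ge 3$, if~$\rho$ is only required to be finite-valued, then every deterministic descent method with a local oracle fails on some smooth convex problem in~$\R^4$ (Theorem~\ref{thm: oracle}).
\end{enumerate}
In the examples of~(iii) and~(iv), every point of the initial level set is dominated by a weakly Pareto optimal point, and a classical minimax method has rate~$O(1/k)$. The obstruction is thus monotonicity itself. Several objectives decrease in turn, none of the gains may be given back, and the solutions compatible with these gains recede faster than the method approaches them.

The rest of the paper is organized as follows. Section~\ref{sec: preliminaries} fixes the notation, and Section~\ref{sec: growth} defines~$\rho$ and compares it with the assumption of~\cite{Tanabe2023}. Section~\ref{sec: rates} proves~(i)--(iii), and Section~\ref{sec: oracle} proves~(iv). Section~\ref{sec: conclusion} gives some concluding remarks.

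\section{Preliminaries} \label{sec: preliminaries}
\subsection{Notations}
We write~$\norm{\cdot}$ for the Euclidean norm, $e_i$ for the~$i$th unit vector, $\one$ for the vector of ones, and~$\Delta^m$ for the unit simplex in~$\R^m$. Inequalities between vectors are componentwise. We set~$\dom F \coloneqq \bigcap_i \dom g_i$ and~$\Omega_F(\alpha) \coloneqq \{x \in \R^n \mid F(x) \le \alpha\}$. A vector~$\alpha \in \R^m$ is called \emph{attainable} if the closed set~$\Omega_F(\alpha)$ is nonempty.

For a convex function~$H \colon \R^n \to \R$, its Moreau envelope is
\[
    \M_H(x) \coloneqq \min_{v \in \R^n} \left\{ H(v) + \frac{1}{2} \norm{v - x}^2 \right\},
\]
and the minimizer is denoted by~$\prox_H(x)$. The envelope is convex and differentiable, and~$\nabla \M_H(x) = x - \prox_H(x) \in \partial H(\prox_H(x))$. Both~$\nabla \M_H$ and~$\prox_H$ are $1$-Lipschitz continuous~\cite[Chapter~6]{Beck2017}. If~$H$ is~$1$-Lipschitz continuous, then
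\begin{equation} \label{eq: envelope}
    \norm{x - \prox_H(x)} \le 1 \quad \text{and} \quad H(x) - \frac{1}{2} \le \M_H(x) \le H(x).
\end{equation}

\subsection{Pareto optimality and the merit function}
A point~$x \in \dom F$ is \emph{weakly Pareto optimal} if no~$y$ satisfies~$F(y) < F(x)$. We denote the set of these points by~$X^\ast$. The function~$u_0$ in~\eqref{eq: u_0} is nonnegative on~$\dom F$ and vanishes exactly on~$X^\ast$~\cite[Theorem~3.1]{Tanabe2024}. For~$m = 1$, it equals~$F_1 - \inf F_1$.

From now on, the initial point satisfies
\begin{equation} \label{eq: standing}
    x^0 \in \dom F \quad \text{and} \quad u_0(x^0) < \infty .
\end{equation}
The second condition holds, for instance, if one objective is bounded below. Since each~$F_i$ has an affine minorant, we can also fix~$G > 0$ such that
\begin{equation} \label{eq: G}
    F_i(x^0) - F_i(x) \le G (1 + \norm{x - x^0}) \quad \text{for all } x \text{ and } i.
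\end{equation}

\section{A growth condition for multiobjective optimization} \label{sec: growth}
The convex analysis of~\cite{Tanabe2023} rests on the following hypothesis, which we recall only for comparison.
\begin{assumption}[{\cite[Assumption~5.1]{Tanabe2023}}] \label{asm: R}
    Each~$x \in \Omega_F(F(x^0))$ admits some~$x^\ast \in X^\ast$ with~$F(x^\ast) \le F(x)$. In addition,
    \[
        R \coloneqq \sup_{F^\ast \in F(X^\ast \cap \Omega_F(F(x^0)))} \ \inf_{x \colon F(x) = F^\ast} \norm{x - x^0}^2 < \infty .
    \]
\end{assumption}
We relax it by letting the distance depend on the size of the requested decrease.
\begin{definition}
    The \emph{growth function}~$\rho \colon [0, \infty) \to [0, \infty]$ of~\eqref{eq: MOP} at~$x^0$ is
    \[
        \rho(t) \coloneqq \sup \left\{ \dist(x^0, \Omega_F(\alpha)) \;\middle|\; \alpha \text{ is attainable},\ F(x^0) - t \one \le \alpha \le F(x^0) \right\}.
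    \]
    We say that the problem has \emph{growth of order}~$p \ge 1$ if, for some~$C > 0$,
    \begin{equation} \label{eq: growth}
        \rho(t) \le C (1 + t)^p \quad \text{for all } t \ge 0.
    \end{equation}
\end{definition}
\begin{proposition} \label{prop: rho}
    Under~\eqref{eq: standing}, we have the following.
    \begin{enumerate}
        \item Assumption~\ref{asm: R} implies~$\rho(t) \le \sqrt{R}$ for all~$t \ge 0$.
        \item If~$\rho$ is finite-valued and~$x \in \Omega_F(F(x^0))$, then the supremum in~\eqref{eq: u_0} is attained at some~$x^\ast \in X^\ast$ with~$F(x^\ast) \le F(x)$. In particular, the first half of Assumption~\ref{asm: R} holds.
    \end{enumerate}
\end{proposition}
\begin{proof}
    (i): If~$\alpha \le F(x^0)$ is attainable, then some~$x^\ast \in X^\ast$ satisfies~$F(x^\ast) \le \alpha$. All points with value~$F(x^\ast)$ lie in~$\Omega_F(\alpha)$, so~$\dist(x^0, \Omega_F(\alpha))^2 \le R$.

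    (ii): We have~$u_0(x) \le u_0(x^0) < \infty$. If~$u_0(x) = 0$, take~$x^\ast = x$. Otherwise, the sets~$\Omega_F(F(x) - \varepsilon \one)$ with~$0 \le \varepsilon < u_0(x)$ are nonempty, closed, and nested. They all meet one compact ball because~$\rho$ is finite-valued, so they have a common point~$x^\ast$. This point attains the supremum. It belongs to~$X^\ast$, since any~$y$ with~$F(y) < F(x^\ast)$ would give a larger value in~\eqref{eq: u_0}.
\end{proof}

\section{Convergence and failure of the multiobjective proximal gradient method} \label{sec: rates}
For an iterate~$x^k \in \dom F$, define
\[
    M_i^k(y) \coloneqq \nabla f_i(x^k)^\top (y - x^k) + g_i(y) - g_i(x^k).
\]
\begin{algorithm}[The multiobjective proximal gradient method~\cite{Tanabe2019}] \label{alg: pgm}
    Choose $\ell > L$. For~$k = 0, 1, \dots$, set
    \begin{equation} \label{eq: subprob}
        x^{k+1} \coloneqq \argmin_{y \in \R^n} \left\{ \max_{1 \le i \le m} M_i^k(y) + \frac{\ell}{2} \norm{y - x^k}^2 \right\}.
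    \end{equation}
\end{algorithm}
Under Assumption~\ref{asm: R}, this method satisfies~$u_0(x^k) \le \ell R / (2k)$ for~$k \ge 1$ \cite[Theorem~5.2]{Tanabe2023}. Let~$-\omega_k$ be the optimal value of~\eqref{eq: subprob}, so that~$\omega_k$ is~$w_\ell(x^k)$ in the notation of~\cite{Tanabe2023}. We also write
\[
    d^k \coloneqq x^{k+1} - x^k, \qquad \delta_k \coloneqq \ell \norm{d^k}, \qquad \varepsilon_k \coloneqq u_0(x^k).
\]
The next lemma collects the one-step estimates. Its arguments are standard; compare~\cite{Tanabe2019,Tanabe2023} and, for~$m = 1$, \cite[Chapter~10]{Beck2017}.
\begin{lemma} \label{lem: step}
    For each~$k$, there is~$\lambda^k \in \Delta^m$ such that the following hold.
    \begin{enumerate}
        \item $\delta_k \norm{d^k} \le 2 \omega_k \le 2 (\varepsilon_k - \varepsilon_{k+1})$.
        \item $F_i(x^k) - F_i(x^{k+1}) \ge \omega_k$ for all~$i$, and~$F_i(x^k) - F_i(x^{k+1}) \le 2 \omega_k$ if~$\lambda_i^k > 0$.
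        \item $\sum_{i} \lambda_i^k (F_i(x^{k+1}) - F_i(y)) \le \delta_k \norm{x^{k+1} - y}$ for all~$y \in \dom F$.
        \item $\delta_{k+1} \le \delta_k$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    The functions~$M_i^k + (\ell/2) \norm{\cdot - x^k}^2 + \omega_k$ are finite and convex on~$\dom F$, and they are never all negative. By the convex theorem of the alternative~\cite{Fan1957}, some convex combination of them, with weights~$\lambda^k$, is nonnegative on~$\dom F$. Each of them is nonpositive at~$x^{k+1}$. Hence~$x^{k+1}$ minimizes the combination over~$\dom F$, and
    \begin{equation} \label{eq: active}
        M_i^k(x^{k+1}) \le - \omega_k - \frac{\ell}{2} \norm{d^k}^2, \quad \text{with equality if } \lambda_i^k > 0.
    \end{equation}
    The optimality condition for this minimization is
    \begin{equation} \label{eq: optimality}
        \sum_i \lambda_i^k \left( M_i^k(y) - M_i^k(x^{k+1}) \right) \ge - \ell (d^k)^\top (y - x^{k+1}) \quad \text{for all } y \in \dom F.
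    \end{equation}
    Taking~$y = x^k$ gives~$\ell \norm{d^k}^2 \le 2 \omega_k$. Convexity and the descent lemma give
    \[
        M_i^k(x^{k+1}) \le F_i(x^{k+1}) - F_i(x^k) \le M_i^k(x^{k+1}) + \frac{\ell}{2} \norm{d^k}^2 .
    \]
    Together with~\eqref{eq: active}, this proves~(ii). Then~\eqref{eq: u_0} yields~$\varepsilon_{k+1} \le \varepsilon_k - \omega_k$, which completes~(i).

    Next, let~$\zeta \coloneqq \sum_i \lambda_i^k (\nabla f_i(x^{k+1}) - \nabla f_i(x^k))$. Cocoercivity of the gradient of~$\sum_i \lambda_i^k f_i$ gives~$\norm{\zeta}^2 \le L \zeta^\top d^k$, so~$\norm{\zeta - \ell d^k} \le \delta_k$. Adding~$\zeta^\top (y - x^{k+1})$ to both sides of~\eqref{eq: optimality}, we get
    \[
        \sum_i \lambda_i^k M_i^{k+1}(y) \ge - \delta_k \norm{y - x^{k+1}} \quad \text{for all } y \in \dom F.
    \]
    Since~$M_i^{k+1}(y) \le F_i(y) - F_i(x^{k+1})$, we obtain~(iii). Finally, \eqref{eq: active} and~(i) show that~$M_i^{k+1}(x^{k+2}) \le - \ell \norm{d^{k+1}}^2$ for all~$i$. Thus, the choice~$y = x^{k+2}$ gives~(iv).
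\end{proof}
Statements~(i) and~(iv) imply, for~$0 \le a \le k$,
\begin{equation} \label{eq: length}
    \delta_k \norm{x^{k+1} - x^a} \le 2 (\varepsilon_a - \varepsilon_{k+1})
    \quad \text{and} \quad
    \delta_k^2 \le \frac{2 \ell \varepsilon_0}{k + 1}.
\end{equation}
Moreover, for each~$k$ some index~$i$ satisfies~$F_i(x^0) - F_i(x^k) \le \varepsilon_0$. By monotonicity, one index works for all~$k$. After renumbering, we may therefore assume in the next two subsections that
\begin{equation} \label{eq: last}
    F_m(x^0) - F_m(x^k) \le \varepsilon_0 \quad \text{for all } k.
\end{equation}

\subsection{The case of two objectives}
For~$m = 1$, the convergence~$u_0(x^k) \to 0$ requires nothing beyond~\eqref{eq: standing}. We first extend this fact to two objectives.
\begin{theorem} \label{thm: two}
    Assume~\eqref{eq: standing}, and let~$\{x^k\}$ be generated by Algorithm~\ref{alg: pgm}. If at most one of the sequences~$\{F_i(x^k)\}$ is unbounded, then~$u_0(x^k) \to 0$. In particular, this holds whenever~$m \le 2$.
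\end{theorem}
\begin{proof}
    Suppose that~$\varepsilon_k \downarrow \varepsilon_\infty > 0$, and let~$I$ be the set of indices of the bounded sequences. Choose~$N$ such that~$F_i(x^N) \le F_i(x^k) + \varepsilon_\infty / 4$ for all~$k$ and all~$i \in I$. Then choose~$y$ with~$F(y) \le F(x^N) - (\varepsilon_\infty / 2) \one$. We have~$F_i(x^{k+1}) - F_i(y) \ge \varepsilon_\infty / 4$ for all~$k$ and all~$i \in I$.

    If~$j \notin I$, then~$\lambda_j^k = 0$ for infinitely many~$k$. Otherwise, Lemma~\ref{lem: step}~(ii) and~$\sum_k \omega_k \le \varepsilon_0$ would make~$\{F_j(x^k)\}$ bounded. As there is at most one such~$j$, infinitely many~$\lambda^k$ are supported in~$I$. For those~$k$, Lemma~\ref{lem: step}~(iii) gives~$\delta_k \norm{x^{k+1} - y} \ge \varepsilon_\infty / 4$. On the other hand, \eqref{eq: length} shows that
    \[
        \limsup_{k \to \infty} \delta_k \norm{x^{k+1} - y} \le 2 (\varepsilon_a - \varepsilon_\infty) \quad \text{for every } a.
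    \]
    Letting~$a \to \infty$ gives a contradiction. The last assertion follows from~\eqref{eq: last}.
\end{proof}

\subsection{The case of growth up to the critical exponent}
For~$m \ge 3$, several objectives can tend to~$-\infty$ by taking turns. We define
\[
    p_m \coloneqq \frac{m-1}{m-2} \quad (m \ge 3), \qquad p_2 \coloneqq \infty .
\]
The idea behind this exponent is the following. A step that is short compared with the merit value must be blocked by one of~$F_1, \dots, F_{m-1}$. Under~\eqref{eq: growth}, the blocking objective has already decreased by about~$\delta_k^{-1/p}$, and it hardly decreases while it blocks. On the time scale~$\log(1/\delta_k)$, each objective can therefore block for at most a fraction~$1 - 1/p$ of the time. These fractions add up to one exactly when~$p = p_m$.

\begin{theorem} \label{thm: upper}
    Let~$m \ge 2$, assume~\eqref{eq: standing} and~\eqref{eq: growth}, and let~$\{x^k\}$ be generated by Algorithm~\ref{alg: pgm}. Put~$\beta \coloneqq (m-1)/p - (m-2)$.
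    \begin{enumerate}
        \item If~$1 \le p < p_m$, then~$\beta > 0$ and
        \[
            u_0(x^k) \le K k^{- \beta / (12 m^2)} \quad \text{for all } k \ge 1,
        \]
        where~$K$ depends only on~$m$, $p$, $C$, $\ell$, $G$, and~$u_0(x^0)$.
        \item If~$m \ge 3$ and~$p = p_m$, then~$u_0(x^k) \to 0$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    It suffices to consider the steps~$k$ with~$\varepsilon_{k+1} > 0$. They form an initial segment, and~$\delta_k > 0$ on it by Lemma~\ref{lem: step}~(iii). The letter~$K$ denotes constants with the stated dependence, which may change from line to line. Put~$q \coloneqq m - 1$ and~$\delta_{-1} \coloneqq \sqrt{2 \ell \varepsilon_0} \ge \delta_0$. Define
    \begin{gather*}
        t_i^k \coloneqq 1 + \varepsilon_0 + F_i(x^0) - F_i(x^k), \\
        r_0 \coloneqq \max \{ C (1 + 2 \varepsilon_0)^p, \delta_{-1} / \ell \}, \qquad r_{k+1} \coloneqq r_k + \norm{d^k}.
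    \end{gather*}

    \emph{Step 1: Dividing the steps into classes.}
    We put step~$k$ in class~$0$ if $4 \delta_k r_{k+1} > \varepsilon_{k+1}$. Consider any other step, and set
    \[
        T_k \coloneqq \left( \frac{\varepsilon_{k+1}}{4 C \delta_k} \right)^{1/p} \ge \left( \frac{r_0}{C} \right)^{1/p} \ge 1 + 2 \varepsilon_0 .
    \]
    For~$0 \le \varepsilon < \varepsilon_{k+1}$, the vector~$F(x^{k+1}) - \varepsilon \one$ is attainable. Hence so is the vector~$\alpha$ with
    \[
        \alpha_i \coloneqq F_i(x^{k+1}) - \varepsilon + (t_i^{k+1} - T_k)_+,
    \]
    where~$(\cdot)_+$ is the positive part. We have
    \[
        F_i(x^0) - \alpha_i = \min \{ t_i^{k+1}, T_k \} - 1 - \varepsilon_0 + \varepsilon \in [0, T_k - 1].
    \]
    By~\eqref{eq: growth}, there is~$y \in \Omega_F(\alpha)$ with~$\norm{y - x^0} \le C T_k^p$. Applying Lemma~\ref{lem: step}~(iii) to~$y$ and letting~$\varepsilon \uparrow \varepsilon_{k+1}$, we get
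    \[
        \varepsilon_{k+1} - \sum_{i=1}^m \lambda_i^k (t_i^{k+1} - T_k)_+ \le \delta_k (r_{k+1} + C T_k^p) \le \frac{\varepsilon_{k+1}}{2}.
    \]
    The term with~$i = m$ vanishes by~\eqref{eq: last}. Thus, some~$i \in \{1, \dots, q\}$ satisfies
    \begin{equation} \label{eq: block}
        t_i^{k+1} \ge T_k \quad \text{and} \quad \lambda_i^k t_i^{k+1} \ge \frac{\varepsilon_{k+1}}{2q}.
    \end{equation}
    We select one such~$i$ and put step~$k$ in class~$i$. For~$i = 0, \dots, q$, let
    \[
        \Pi_i(k) \coloneqq \prod_{\substack{0 \le l \le k \\ l \text{ in class } i}} \frac{\delta_{l-1}}{\delta_l},
        \qquad W_i(k) \coloneqq \delta_k \Pi_i(k),
        \qquad \Phi_i(k) \coloneqq \delta_k^{1 - 1/p} \Pi_i(k).
    \]
    The product of all the~$\Pi_i(k)$ is~$\delta_{-1} / \delta_k$, and~$\beta = 1 - q(1 - 1/p)$. Therefore,
    \begin{equation} \label{eq: product}
        \delta_{-1} = \delta_k^\beta \, \Pi_0(k) \prod_{i=1}^q \Phi_i(k).
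    \end{equation}

    \emph{Step 2: Class $0$.}
    Since~$\norm{d^k} \le r_0$, we always have~$r_{k+1} \le 2 r_k$. For a step in class~$0$, Lemma~\ref{lem: step}~(i) and Bernoulli's inequality give
    \[
        \frac{r_{k+1}}{r_k} \le 1 + \frac{2 \norm{d^k}}{r_{k+1}}
        \le 1 + \frac{8 \delta_k \norm{d^k}}{\varepsilon_{k+1}}
        \le 1 + 16 \left( \frac{\varepsilon_k}{\varepsilon_{k+1}} - 1 \right)
        \le \left( \frac{\varepsilon_k}{\varepsilon_{k+1}} \right)^{16}.
    \]
    Let~$a, \dots, b$ be a maximal run of class-$0$ steps within~$\{0, \dots, k\}$. Its contribution to~$\Pi_0(k)$ is
    \[
        \frac{\delta_{a-1}}{\delta_b} \le \frac{4 \delta_{a-1} r_{b+1}}{\varepsilon_{b+1}}
        \le \frac{4 \delta_{a-1} r_a}{\varepsilon_a} \left( \frac{\varepsilon_a}{\varepsilon_{b+1}} \right)^{17}.
    \]
    The first factor on the right is at most~$1$ if~$a \ge 1$, because step~$a - 1$ is not in class~$0$. It is at most~$K$ if~$a = 0$. Multiplying over the runs, we obtain
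    \begin{equation} \label{eq: class zero}
        \Pi_0(k) \le K \varepsilon_{k+1}^{-17}.
    \end{equation}

    \emph{Step 3: The other classes.}
    Fix~$i \in \{1, \dots, q\}$, and let~$k < k'$ be successive steps of class~$i$. Then~$W_i(k) / W_i(k') = \delta_k / \delta_{k'-1} \ge 1$. Apply Lemma~\ref{lem: step}~(iii) with~$y = x^{k'}$. All terms on its left-hand side are nonnegative, so~\eqref{eq: length} gives
    \[
        \lambda_i^k (t_i^{k'} - t_i^{k+1}) \le \delta_k \norm{x^{k'} - x^{k+1}}
        \le 2 \frac{\delta_k}{\delta_{k'-1}} (\varepsilon_{k+1} - \varepsilon_{k'}).
    \]
    Since~$\lambda_i^{k'} > 0$, Lemma~\ref{lem: step} also gives~$t_i^{k'+1} - t_i^{k'} \le 2 (\varepsilon_{k'} - \varepsilon_{k'+1})$. Combining these bounds with~\eqref{eq: block} and~$t_i^{k+1} \ge \varepsilon_{k+1}$, we get
    \begin{equation} \label{eq: increment}
        t_i^{k'+1} - t_i^{k+1} \le 4q \, \frac{t_i^{k+1} W_i(k)}{W_i(k')} \cdot \frac{\varepsilon_{k+1} - \varepsilon_{k'+1}}{\varepsilon_{k+1}}.
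    \end{equation}
    We have~$1 + 4q (1 - \theta) \le \theta^{-4q}$ for~$\theta \in (0, 1]$. Hence~\eqref{eq: increment} shows that $t_i^{k+1} W_i(k) \varepsilon_{k+1}^{4q}$ is nonincreasing along the steps of class~$i$. At the first such step, \eqref{eq: G}, \eqref{eq: length}, and Lemma~\ref{lem: step}~(ii) give
    \[
        t_i^{k+1} W_i(k) = t_i^{k+1} \delta_{k-1} \le \left( 1 + 3 \varepsilon_0 + G + G \norm{x^k - x^0} \right) \delta_{k-1} \le K.
    \]
    Consequently, at every step of class~$i$,
    \begin{equation} \label{eq: class i}
        t_i^{k+1} W_i(k) \le K \varepsilon_{k+1}^{-4q}
        \quad \text{and} \quad
        \Phi_i(k) \le \left( \frac{4C}{\varepsilon_{k+1}} \right)^{1/p} t_i^{k+1} W_i(k),
    \end{equation}
    where the second inequality restates~$T_k \le t_i^{k+1}$. The quantity~$\Phi_i$ does not increase at steps of other classes, and it is at most~$\delta_{-1}^{1 - 1/p}$ before the first step of class~$i$. Thus, $\Phi_i(k) \le K \varepsilon_{k+1}^{-4q-1}$ at all steps.

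    \emph{Step 4: Proof of~(i).}
    Substituting the last bound and~\eqref{eq: class zero} into~\eqref{eq: product} gives $\varepsilon_{k+1}^{4q^2 + q + 17} \le K \delta_k^\beta$. Since~$4q^2 + q + 17 \le 6 m^2$, the assertion follows from the second inequality in~\eqref{eq: length}.

    \emph{Step 5: Proof of~(ii).}
    Now~$\beta = 0$ and~$p > 1$. Suppose that~$\varepsilon_k \downarrow \varepsilon_\infty > 0$. Then~$\Pi_0$ is bounded. By~\eqref{eq: product}, we reach a contradiction once we show~$\Phi_i(k) \to 0$ for each~$i \ge 1$. If class~$i$ is finite, this follows from~$\delta_k \to 0$.

    Suppose that class~$i$ is infinite. Along its steps, $t_i^{k+1} W_i(k)$ is bounded by some constant~$B$, and~$t_i^{k+1} \ge T_k \to \infty$. Hence~$W_i(k) \downarrow 0$. Summing~\eqref{eq: increment} between two steps~$a < k$ of class~$i$ and using the monotonicity of~$W_i$, we get
    \[
        t_i^{k+1} W_i(k) \le t_i^{a+1} W_i(k) + \frac{4 q B}{\varepsilon_\infty} (\varepsilon_{a+1} - \varepsilon_\infty).
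    \]
    Letting~$k \to \infty$ and then~$a \to \infty$ shows that~$t_i^{k+1} W_i(k) \to 0$ along class~$i$. By~\eqref{eq: class i}, we have~$\Phi_i(k) \to 0$ along class~$i$, and hence along all steps.
\end{proof}

\subsection{The case of faster growth}
We now show that~$p_m$ cannot be increased. The example has~$g_i = 0$, so it also applies to the steepest descent method~\cite{Fliege2000}. Let~$-D^k$ be the element of least norm in the convex hull of~$\nabla f_1(x^k), \dots, \nabla f_m(x^k)$, and consider
\begin{equation} \label{eq: steepest}
    x^{k+1} = x^k + \tau_k D^k, \qquad \tau_k \in (0, 1].
\end{equation}
When~$g_i = 0$ and~$L = 1$, Algorithm~\ref{alg: pgm} is the case~$\tau_k = 1 / \ell$.

\begin{theorem} \label{thm: example}
    Let~$m \ge 3$ and~$p > p_m$. There exist a problem~\eqref{eq: MOP} with~$n = m$, $g_i = 0$, and~$L = 1$, and a point~$x^0$, such that the following hold.
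    \begin{enumerate}
        \item The objectives~$f_1, \dots, f_{m-1}$ are linear, $\min f_m = 0$, and the problem has growth of order~$p$.
        \item Every sequence~\eqref{eq: steepest} starting from~$x^0$ satisfies~$u_0(x^k) \ge 1$ for all~$k$.
    \end{enumerate}
\end{theorem}
\begin{proof}
    Let~$q \coloneqq m - 1 \ge 2$. We write~$x = (s_1, \dots, s_q, y)$ and read the indices of the coordinates~$s_i$ modulo~$q$.

    \emph{Step 1: The problem.}
    The condition~$p > p_m$ means that~$(p-1)(q-1) > 1$. Choose~$\kappa \ge 1$ with~$\kappa ((p-1)(q-1) - 1) \ge 1$, and set
    \[
        \eta_j \coloneqq 2^{-j}, \quad b_j \coloneqq 2^{-\kappa j^2}, \quad c_j \coloneqq b_j^p, \quad
        \sigma_j \coloneqq \frac{1}{4} b_{j-q+1}^{p-1}, \quad a_j \coloneqq \sigma_j c_j .
    \]
    Fix~$J \ge \max \{q, 4\}$ so large that, for all~$j \ge J$,
    \begin{equation} \label{eq: parameters}
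        6 b_j \le \eta_j, \quad 10 b_j^{p-1} \le \eta_j, \quad 10 c_j \le \eta_j c_{j-1}, \quad 6 c_j \le \sigma_j \eta_j b_{j+1}.
    \end{equation}
    The first three inequalities clearly hold for large~$j$. So does the last, because
    \[
        \log_2 \frac{\sigma_j \eta_j b_{j+1}}{c_j} = 2 \kappa \bigl( (p-1)(q-1) - 1 \bigr) j - j + O(1) \to \infty .
    \]
    For~$j \ge J$, the numbers~$\sigma_j \le 1/4$ are decreasing, and~$\eta_j \le 1/16$. Define
    \[
        P_j(x) \coloneqq b_j s_j - a_j s_{j+1} - c_j y - 1, \qquad
        H \coloneqq \max \Bigl\{ 0, \sup_{j \ge J} P_j \Bigr\}, \qquad h \coloneqq \M_H,
    \]
    and let
    \[
        F(x) \coloneqq (-s_1, \dots, -s_q, h(x))^\top .
    \]
    The point~$x^0$ has~$s_J = 4 / b_J$, and its other coordinates are zero.

    We have~$\norm{\nabla P_j} \le 3 b_j \le \eta_j / 2$, so~$H$ is~$1$-Lipschitz continuous. Since~$P_j \to -1$ uniformly on bounded sets, $H$ is locally a maximum of finitely many affine functions. Also, $h \ge 0$ and~$h(x^0) \le H(x^0) = 3$. For every~$T \ge 0$,
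    \[
        P_j(T \one, T^p) \le b_j T - (b_j T)^p - 1 \le 0, \quad \text{so} \quad h(T \one, T^p) = 0.
    \]
    Letting~$T \to \infty$ in~\eqref{eq: u_0} shows that~$u_0 = h$. Moreover, if~$\alpha \ge F(x^0) - t \one$ is attainable, then~$\alpha_m \ge 0$, and so~$(T \one, T^p) \in \Omega_F(\alpha)$ for~$T = 4 / b_J + t$. This proves~(i). It remains to show that~$h(x^k) \ge 1$ for all~$k$.

    \emph{Step 2: The iterates.}
    Write~$x^k = (s^k, y^k)$ and~$v^k \coloneqq \prox_H(x^k)$. We call an index~$j \ge J$ \emph{active} at step~$k$ if~$P_j(v^k) = H(v^k)$. By~\eqref{eq: envelope},
    \begin{equation} \label{eq: prox error}
        \lvert P_j(v^k) - P_j(x^k) \rvert \le \eta_j / 2 \quad \text{for all } j \ge J.
    \end{equation}
    We have~$D^k = \sum_{i \le q} \lambda_i e_i - \lambda_m \nabla h(x^k)$ for some~$\lambda \in \Delta^m$. The least-norm property gives~$\norm{D^k} \le 1$ and~$\nabla f_i(x^k)^\top D^k \le - \norm{D^k}^2$, with equality if~$\lambda_i > 0$. Since~$\nabla h(x^k) \in \partial H(v^k)$, we can write~$\lambda_m \nabla h(x^k) = \sum_j \mu_j \nabla P_j$, where~$\mu_j \ge 0$ and~$\mu_j = 0$ for inactive~$j$. The coordinates of~$D^k$ are therefore
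    \begin{equation} \label{eq: direction}
        D_y^k = \sum_j \mu_j c_j, \qquad
        D_i^k = \max \Bigl\{ \norm{D^k}^2, \sum_{j + 1 \equiv i} \mu_j a_j - \sum_{j \equiv i} \mu_j b_j \Bigr\}.
    \end{equation}
    In particular, all coordinates of~$x^k$ are nonnegative and nondecreasing, and $y^{k+1} \le y^k + 1$. If all active~$j$ with~$j + 1 \equiv i$ satisfy~$\sigma_j \le \sigma$ for some~$\sigma > 0$, then
    \begin{equation} \label{eq: slope}
        s_i^{k+1} - s_i^k \le \tau_k \norm{D^k}^2 + \sigma (y^{k+1} - y^k).
    \end{equation}
    The descent lemma gives~$h(x^{k+1}) \le h(x^k) - \tau_k \norm{D^k}^2 / 2$, so~$\sum_k \tau_k \norm{D^k}^2 \le 6$. Summing~\eqref{eq: slope} with~$\sigma = 1$, we obtain~$s_i^k \le 10 / b_J + y^k$. Hence
    \[
        a_j s_{j+1}^k \le 10 b_j^{p-1} + c_j y^k \le \eta_j + c_j y^k,
    \]
    which yields
    \begin{equation} \label{eq: sandwich}
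        b_j s_j^k - 1 - \eta_j - 2 c_j y^k \le P_j(x^k) \le b_j s_j^k - 1 - c_j y^k .
    \end{equation}
    Since~$P_j(x^k) \le h(x^k) + 1/2 \le 7/2$, it follows that
    \begin{equation} \label{eq: cap}
        b_j s_j^k \le 5 + 2 c_j y^k \quad \text{for all } j \ge J \text{ and all } k.
    \end{equation}

    \emph{Step 3: Old indices stay inactive.}
    We claim that~$l$ is inactive at step~$k$ whenever~$c_l y^k \ge 10$. We use induction on~$l \ge J$. Assume the claim for all smaller indices, suppose that~$c_l y^k \ge 10$, and let~$k_0 \le k$ be the first step with~$c_l y^{k_0} \ge \eta_l$. Then~$c_l y^{k_0} \le \eta_l + c_l \le 2 \eta_l$, so~\eqref{eq: cap} gives~$b_l s_l^{k_0} \le 6$.

    By~\eqref{eq: parameters}, we have~$c_{l-1} y^{k_0} \ge 10$. Hence no index smaller than~$l$ is active from step~$k_0$ on. From then on, every active~$j$ with~$j + 1 \equiv l$ satisfies~$j \ge l + q - 1$, and thus~$\sigma_j \le \sigma_{l+q-1} = c_l / (4 b_l)$. Summing~\eqref{eq: slope} gives
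    \[
        b_l s_l^k \le 6 + 6 b_l + c_l y^k / 4 \le 7 + c_l y^k / 4.
    \]
    Now~\eqref{eq: prox error} and~\eqref{eq: sandwich} show that~$P_l(v^k) \le 7 - 3 c_l y^k / 4 < 0 \le H(v^k)$, which proves the claim. Using~\eqref{eq: parameters} again, we conclude that
    \begin{equation} \label{eq: old}
        \text{if } c_j y^k \ge \eta_j, \text{ then no index smaller than } j \text{ is active at step } k.
    \end{equation}

    \emph{Step 4: A new index takes over before~$h$ drops.}
    We call a pair~$(j, k_1)$ \emph{good} if
    \[
        b_j s_j^{k_1} \ge 3 + 16 \eta_j \quad \text{and} \quad c_j y^{k_1} \le \eta_j .
    \]
    The pair~$(J, 0)$ is good. Given a good pair, consider the interval of integers $\mathcal{K} \coloneqq \{ k \ge k_1 \mid c_j y^k \le 3 \eta_j \}$. By~\eqref{eq: sandwich}, \eqref{eq: envelope}, and the monotonicity of~$s_j^k$,
    \begin{equation} \label{eq: high}
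        P_j(x^k) \ge 2 + 9 \eta_j \quad \text{and} \quad h(x^k) \ge 1 \quad \text{for all } k \in \mathcal{K}.
    \end{equation}
    If~$\mathcal{K}$ is infinite, we are done, since~$h(x^k)$ is nonincreasing. Suppose that it is finite. Let~$k_2$ and~$k_3$ be the first steps with~$c_j y^k > \eta_j$ and~$c_j y^k > 3 \eta_j$, respectively. As~$c_j \le \eta_j$, we have
    \[
        k_1 < k_2 < k_3, \qquad y^{k_3} - y^{k_2} \ge \eta_j / c_j, \qquad c_j y^{k_3} \le 4 \eta_j .
    \]

    We show that some~$j' > j$ is active at some step~$k \in [k_2, k_3)$. If not, \eqref{eq: old} implies that only~$j$ can be active at these steps. Since~$j + 1 \not\equiv j$, formula~\eqref{eq: direction} then gives~$D_{j+1}^k \ge \sigma_j D_y^k$ at each of them. Hence
    \[
        b_{j+1} s_{j+1}^{k_3} \ge b_{j+1} \sigma_j \eta_j / c_j \ge 6
    \]
    by~\eqref{eq: parameters}. This contradicts~\eqref{eq: cap}, which bounds the left-hand side by~$5 + 8 \eta_j < 6$.

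    For such~$j'$ and~$k$, we have~$P_{j'}(v^k) \ge P_j(v^k)$. Thus, \eqref{eq: prox error}, \eqref{eq: sandwich}, and~\eqref{eq: high} give
    \[
        b_{j'} s_{j'}^k \ge 1 + P_{j'}(x^k) \ge 1 + P_j(x^k) - \eta_j \ge 3 + 8 \eta_j \ge 3 + 16 \eta_{j'} .
    \]
    Moreover, \eqref{eq: parameters} gives~$c_{j'} y^k \le \eta_{j'} c_j y^k \le \eta_{j'}$. Hence~$(j', k)$ is good, and~$k > k_1$. Repeating the argument, we find arbitrarily large~$k$ with~$h(x^k) \ge 1$. By monotonicity, this inequality holds for all~$k$.
\end{proof}

\begin{remark}
    In this example, the first half of Assumption~\ref{asm: R} holds and only~$R < \infty$ fails. The linear objectives are unbounded below on the initial level set, as Theorem~\ref{thm: two} requires of at least two objectives. The solutions are weakly Pareto optimal, but none is Pareto optimal.
\end{remark}
The example also limits what can be proved for problems with compact domains, where Pareto optimal points do exist.
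\begin{corollary} \label{cor: compact}
    Let~$m \ge 3$, $p > p_m$, and~$\ell > 1$. For every~$N$, there is a problem~\eqref{eq: MOP} with~$L = 1$ and a compact domain, satisfying Assumption~\ref{asm: R} and~\eqref{eq: growth}, on which Algorithm~\ref{alg: pgm} gives~$u_0(x^N) \ge 1$. The quantities~$n$, $C$, $G$, and~$u_0(x^0)$ do not depend on~$N$.
\end{corollary}
\begin{proof}
    Take the problem of Theorem~\ref{thm: example}, and choose~$T$ so large that~$(T \one, T^p)$ attains both~$u_0(x^0)$ and~$u_0(x^N)$. Let every~$g_i$ be the indicator function of a closed ball centered at~$x^0$ that contains this point and~$x^1, \dots, x^N$. These iterates and the two merit values are unchanged, and~\eqref{eq: G} remains true. If a level set of the original problem meets the ball, then its point nearest to~$x^0$ lies in the ball, so~$\rho$ does not increase. Assumption~\ref{asm: R} follows from Proposition~\ref{prop: rho}~(ii) and compactness.
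\end{proof}

\section{A lower bound for general descent methods} \label{sec: oracle}
For~$m = 1$, monotonicity costs nothing, because any method can report the best point found so far. One might therefore hope to avoid Theorem~\ref{thm: example} with better directions, longer steps, or higher derivatives. We now show that, if no rate of growth is prescribed, no deterministic descent method of this kind can succeed on all problems.

Following~\cite{Nemirovski1983}, we call an oracle \emph{local} if it gives the same answer at a point~$\xi$ for any two problems that coincide near~$\xi$. It may return, for example, the values and all existing derivatives of all objectives. A \emph{deterministic method} produces query points~$\xi^0 = x^0, \xi^1, \xi^2, \dots$, each of which is an arbitrary function of the previous answers. Its iterates are~$x^k \coloneqq \xi^{2k}$. This convention loses no generality, because the current iterate can be repeated while trial points are examined at the odd rounds. No restriction is placed on the trial points.

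\begin{theorem} \label{thm: oracle}
    Let~$m \ge 3$, $n = 4$, and~$x^0 = (256, 0, 0, 0)$. For every deterministic method with a local oracle, there is a problem~\eqref{eq: MOP} with~$g_i = 0$, $L = 1$, $u_0(x^0) < \infty$, and a finite-valued growth function, on which the following holds. If~$F(x^{k+1}) \le F(x^k)$ for all~$k$, then~$\inf_k u_0(x^k) > 0$.
\end{theorem}

The proof uses a resisting oracle~\cite{Nemirovski1983} together with the locality of smoothing by infimal convolution, as in~\cite{Guzman2015}. We start with a planar version of the previous construction. For~$s \in \R^2$, with coordinate indices read modulo~$2$, and for~$j \ge 3$, we now put
\begin{gather*}
    b_j \coloneqq 4^{-j}, \qquad \gamma_j \coloneqq 3 + 64 b_j, \qquad A_j(s) \coloneqq b_j s_j - b_j^2 s_{j+1} - 1, \\
    V_j \coloneqq \max \Bigl\{ 0, \sup_{l \ge j} A_l \Bigr\}, \qquad
    S_j \coloneqq \{ s \ge 0 \mid b_j s_j \ge \gamma_j,\ b_{j+1} s_{j+1} < \gamma_{j+1} \}.
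\end{gather*}
The functions~$V_j$ are convex, $2 b_j$-Lipschitz continuous, and nonincreasing in~$j$. On any bounded set, they vanish for all large~$j$.
\begin{lemma} \label{lem: stage}
    If~$s \in S_j$, then~$\M_{V_j}(s) \ge 1$ and
    \[
        \M_{V_j} \left( s + \frac{b_j}{2} e_j + e_{j+1} \right) = \M_{V_j}(s) - \frac{b_j^2}{2}.
    \]
\end{lemma}
\begin{proof}
    Since~$\gamma_{j+1} \le 4$, we have~$b_j^2 s_{j+1} \le 16 b_j$. Hence
    \[
        A_j(s) \ge b_j s_j - 1 - 16 b_j \ge 2 + 48 b_j .
    \]
    Let~$l > j$. If~$l - j$ is odd, then~$A_l(s) \le \gamma_{j+1} - 1 = 2 + 16 b_j$. If it is even, then~$A_l(s) \le b_j s_j / 16 - 1 \le A_j(s) - 2$. Thus, at~$s$, the function~$A_j$ exceeds every other term of~$V_j$ by at least~$32 b_j$, and so~$V_j = A_j$ within distance~$8$ of~$s$. By~\eqref{eq: envelope}, we get~$\M_{V_j} = A_j - \norm{\nabla A_j}^2 / 2$ within distance~$2$ of~$s$. Both assertions follow.
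\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: oracle}]
    Write~$x = (s, y, z) \in \R^2 \times \R \times \R$. For a convex function~$H$ on~$\R^4$, let
    \[
        F^H(x) \coloneqq (-s_1, -s_2, \M_H(x), \dots, \M_H(x))^\top .
    \]

    \emph{Step 1: The answers.}
    Start with~$j_{-1} \coloneqq 3$ and~$I_{-1} \coloneqq [0, 1]$. In round~$\nu \ge 0$, we receive~$\xi^\nu$. If~$\nu$ is odd, let~$j_\nu \coloneqq j_{\nu-1}$. If~$\nu$ is even, let~$j_\nu$ be the least~$j \ge j_{\nu-1}$ such that~$\xi^\nu$ satisfies~$b_{j+1} s_{j+1} < \gamma_{j+1}$. Using the functions~$Q_0, \dots, Q_{\nu-1}$ from the earlier rounds, put
    \[
        \tilde{H}_\nu(x) \coloneqq \max \{ V_{j_\nu}(s), Q_0(x), \dots, Q_{\nu-1}(x) \}, \qquad
        \tilde{v}^\nu \coloneqq \prox_{\tilde{H}_\nu}(\xi^\nu).
    \]
    Choose a nondegenerate compact interval~$I_\nu \subseteq I_{\nu-1}$ that does not contain the $z$-coordinate of~$\tilde{v}^\nu$. Then choose~$c_\nu \in (0, 1]$ so small that
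    \[
        \psi_\nu(x) \coloneqq \dist(z, I_\nu) - c_\nu y
    \]
    is positive at~$\tilde{v}^\nu$. For a parameter~$\theta_\nu \in (0, 1]$, define
    \[
        Q_\nu(x) \coloneqq V_{j_\nu}(s) + \theta_\nu \psi_\nu(x), \qquad
        H_\nu \coloneqq \max \{ \tilde{H}_\nu, Q_\nu \}, \qquad
        v^\nu \coloneqq \prox_{H_\nu}(\xi^\nu).
    \]
    We take~$\theta_\nu$ so small that
    \begin{enumerate}[label=(\alph*)]
        \item $\psi_\nu > 0$ on some closed ball~$B_\nu$ of positive radius centered at~$v^\nu$, and
        \item $Q_\nu \le Q_l$ on~$B_l$ for all~$l < \nu$.
    \end{enumerate}
    To see that~(a) is possible, note that~$\tilde{H}_\nu \le H_\nu$ and~$H_\nu(\tilde{v}^\nu) \le \tilde{H}_\nu(\tilde{v}^\nu) + \theta_\nu \psi_\nu(\tilde{v}^\nu)$. Strong convexity of the proximal subproblem then gives $\norm{v^\nu - \tilde{v}^\nu}^2 \le 2 \theta_\nu \psi_\nu(\tilde{v}^\nu)$, so~$\psi_\nu(v^\nu) > 0$ for small~$\theta_\nu$. Condition~(b) is possible because~$V_{j_\nu} \le V_{j_l}$ and~$\psi_l$ has a positive minimum on~$B_l$. We answer the query as the oracle does for~$F^{H_\nu}$.

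    \emph{Step 2: The final problem.}
    Let~$V \coloneqq \lim_\nu V_{j_\nu}$. Then~$V = 0$ if~$j_\nu \to \infty$, and~$V = V_j$ if~$j_\nu = j$ for all large~$\nu$. Define
    \[
        H(x) \coloneqq \max \Bigl\{ V(s), \sup_\nu Q_\nu(x) \Bigr\}, \qquad h \coloneqq \M_H, \qquad F \coloneqq F^H .
    \]
    The function~$H$ is convex and nonnegative. It is finite because $Q_\nu(x) \le V_3(s) + \lvert y \rvert + \lvert z \rvert + 1$. In particular, $L = 1$ and~$u_0(x^0) \le h(x^0) < \infty$.

    By~(a) and~(b), both~$H$ and~$H_\nu$ equal~$\max \{Q_0, \dots, Q_\nu\}$ on~$B_\nu$. For~$x$ near~$\xi^\nu$, the point~$\prox_{H_\nu}(x)$ lies in the interior of~$B_\nu$. It is thus a local, and hence global, minimizer of~$H + \norm{\cdot - x}^2 / 2$. Therefore, $F = F^{H_\nu}$ near~$\xi^\nu$, and the method applied to~$F$ generates exactly the points~$\xi^\nu$.

    \emph{Step 3: The growth function is finite-valued.}
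    Take~$z^\ast \in \bigcap_\nu I_\nu$. Then $Q_\nu(s, y, z^\ast) = V_{j_\nu}(s) - \theta_\nu c_\nu y$. On a bounded set of points~$s$, all but finitely many~$V_{j_\nu}$ coincide with~$V$. Hence~$H(s, y, z^\ast) = V(s)$ on that set for all sufficiently large~$y$. Using~\eqref{eq: envelope}, we conclude that for every bounded set~$S \subseteq \R^2$ there is~$Y$ such that
    \begin{equation} \label{eq: attained}
        h(s, Y, z^\ast) = \M_V(s) \le h(s, y, z) \quad \text{for all } s \in S \text{ and } y, z \in \R .
    \end{equation}
    Fix~$t$, and let~$\alpha$ be attainable with~$F(x^0) - t \one \le \alpha \le F(x^0)$. If~$V = 0$, then $(-\alpha_1, -\alpha_2, Y, z^\ast) \in \Omega_F(\alpha)$ for some~$Y$ depending only on~$t$. If~$V = V_j$, take any~$(s, y, z) \in \Omega_F(\alpha)$. It satisfies~$s \ge 0$ and~$V_j(s) \le h(x^0) + 1/2$. Since
    \[
        2 V_j(s) \ge A_j(s) + A_{j+1}(s) = (b_j - b_{j+1}^2) s_j + (b_{j+1} - b_j^2) s_{j+1} - 2
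    \]
    and both coefficients are positive, $s$ lies in a bounded set independent of~$\alpha$. By~\eqref{eq: attained}, we have~$(s, Y, z^\ast) \in \Omega_F(\alpha)$ for a fixed~$Y$. In both cases, $\rho(t) < \infty$.

    \emph{Step 4: The merit values.}
    Suppose that~$F(x^{k+1}) \le F(x^k)$ for all~$k$. Then the~$s$-components~$s^k$ of the iterates are nonnegative and nondecreasing. We claim that~$s^k \in S_j$ for~$j = j_{2k}$. This is true for~$k = 0$, since~$j_0 = 3$ and~$b_3 \cdot 256 = \gamma_3$. For~$k \ge 1$, the inequality~$b_{j+1} s_{j+1}^k < \gamma_{j+1}$ holds by the choice of~$j$. The inequality $b_j s_j^k \ge \gamma_j$ follows by induction if~$j = j_{2k-2}$, and from the minimality of~$j$ otherwise.

    If~$j_\nu \to \infty$, then~$V = 0$, and~\eqref{eq: attained} shows that~$u_0 = h$. By Step~2 and Lemma~\ref{lem: stage},
    \[
        u_0(x^k) = \M_{H_{2k}}(x^k) \ge \M_{V_{j_{2k}}}(s^k) \ge 1 \quad \text{for all } k.
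    \]
    Otherwise, $V = V_j$ and~$s^k \in S_j$ for all large~$k$. For such~$k$, compare~$x^k$ with the point $(s^k + (b_j / 2) e_j + e_{j+1}, Y, z^\ast)$ for large~$Y$. Lemma~\ref{lem: stage} and~\eqref{eq: attained} give
    \[
        u_0(x^k) \ge \min \{ b_j / 2, 1, b_j^2 / 2 \} = b_j^2 / 2.
    \]
    As~$u_0(x^k)$ is nonincreasing, this bound holds for all~$k$.
\end{proof}

These problems become easy once individual objectives may increase. To show this, we apply the classical gradient method for minimax problems~\cite[Section~2.3]{Nesterov2004} to~$\phi \coloneqq \max_i \{ F_i - F_i(x^0) \}$. It differs from Algorithm~\ref{alg: pgm} only by constants inside the maximum:
\begin{equation} \label{eq: anchored}
    x^{k+1} \coloneqq \argmin_{y \in \R^n} \left\{ \max_{1 \le i \le m} \{ F_i(x^k) - F_i(x^0) + M_i^k(y) \} + \frac{\ell}{2} \norm{y - x^k}^2 \right\}.
\end{equation}
The next statement is its standard estimate, expressed in terms of~$u_0$.
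\begin{proposition} \label{prop: anchored}
    Assume~\eqref{eq: standing} and~$\ell > L$. The sequence~\eqref{eq: anchored} satisfies $F(x^k) \le F(x^0)$ and~$u_0(x^k) \to 0$. If~$x^\ast$ attains the supremum defining~$u_0(x^0)$, then
    \[
        u_0(x^k) \le \frac{\ell \norm{x^\ast - x^0}^2}{2k} \quad \text{for all } k \ge 1.
    \]
    Such a point exists whenever~$\rho$ is finite-valued.
\end{proposition}
\begin{proof}
    The descent lemma, the strong convexity of the subproblem, and the convexity of~$f_i$ give, for all~$y \in \dom F$,
    \[
        \phi(x^{k+1}) \le \phi(y) + \frac{\ell}{2} \left( \norm{y - x^k}^2 - \norm{y - x^{k+1}}^2 \right).
    \]
    The choice~$y = x^k$ shows that~$\phi(x^k)$ is nonincreasing, so~$F(x^k) \le F(x^0)$. Summation gives~$\phi(x^k) - \phi(y) \le \ell \norm{y - x^0}^2 / (2k)$. By considering an index that attains~$\phi(y)$, we see that~$\min_i \{ F_i(x) - F_i(y) \} \le \phi(x) - \phi(y)$. Hence~$u_0 \le \phi - \inf \phi$. Finally, $\inf \phi = - u_0(x^0)$ is finite, and~$x^\ast$ minimizes~$\phi$. The existence of~$x^\ast$ follows from Proposition~\ref{prop: rho}~(ii).
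\end{proof}

\section{Conclusion} \label{sec: conclusion}
We studied the multiobjective proximal gradient method on convex problems with a finite initial merit value, without the boundedness assumption of~\cite{Tanabe2023}. With two objectives, the merit values always tend to zero. With~$m \ge 3$ objectives, growth of order~$p$ guarantees this exactly when~$p \le (m-1)/(m-2)$. Under arbitrary finite growth, no deterministic descent method with a local oracle has such a guarantee. We do not claim that the rate in Theorem~\ref{thm: upper}~(i) is optimal. Finding the best rate below the critical exponent and extending Theorem~\ref{thm: oracle} to randomized methods are left for future work.

\end{document}
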